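# Exact Statistical and Computational Limits of Data Averaging for High-Dimensional Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data averaging splits $N$ observations from a linear model with $p$ covariates into $k$ groups of size $r$ and fits the model to the group means. We determine how accurate the best grouping is, and how much of this accuracy low-degree algorithms can reach. For Gaussian covariates, both answers depend only on the limit $\lambda$ of $2r\log(k)/p$. The best grouping divides the risk of a random grouping by the root $u_{\rm opt}>1$ of $u-1-\log u=\lambda$. A polynomial-time algorithm of polylogarithmic degree approaches an explicit factor $u_{\rm alg}$, which is strictly smaller for every $\lambda$. We prove that no grouping rule of degree $p^{o(1)}$ exceeds $u_{\rm alg}$. The same two constants give the optimal value and the low-degree threshold of balanced $k$-means clustering on pure noise. The hardness proof rests on a general result which extracts branching families of solutions from any noise-stable algorithm, without assuming that its overlaps concentrate.

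## 1 Introduction

Consider independent observations from the linear model

$$y_i=\beta_0+Z_i^\top\boldsymbol\beta_1+\varepsilon_i,\qquad i=1,\dots,N,\tag{1}$$

where $Z_i\in\mathbb R^p$ and $\boldsymbol\beta=(\beta_0,\boldsymbol\beta_1^\top)^\top$ is unknown. Data averaging partitions the observations into $k$ groups of size $r=N/k$ and applies least squares to the $k$ group means. It can be chosen as a way to reduce data. It is also imposed when specimens are pooled before an assay, or when responses are released only in aggregate. In each case the grouping may depend on the covariates, and the problem is to choose it well.

Reductions that ignore the covariates are well understood; see Pilanci and Wainwright [2016], Dobriban and Liu [2019] and Epperly and Webber [2026]. With standard normal covariates and $p\ll k\ll N$, their mean squared error is about $p\sigma_\varepsilon^2/k$.

Wang et al. [2023] showed that selecting observations by their covariates hardly improves this error when $p$ is large, whereas grouping by covariates can. Their rule uses $2p$ groups and has risk $(1+o_P(1))p^2\sigma_\varepsilon^2/(2N\log(2p))$ when $N$ exceeds $p^3$ by logarithmic factors. They noted that the natural criterion for a grouping is the balanced $k$-means objective, replaced it by a cheaper one, and asked about other selection procedures. Clustering criteria also arise for pooled assays [Mitchell et al., 2014] and aggregated labels [Agarwal et al., 2025]. These works leave two questions. How small is the risk of the best grouping? Can such a grouping be found efficiently?

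We answer the first question exactly, and the second exactly within the class of low-degree algorithms. The critical group size is of order $p/\log k$. Far below it, no grouping improves on a random one. The regime of Wang et al. [2023] lies far above it. At the critical size, let $\lambda=\lim 2r\log(k)/p$ and $\phi(u)=u-1-\log u$, and define

$$\phi(u_{\rm opt}(\lambda))=\lambda,\quad u_{\rm opt}(\lambda)>1,\qquad u_{\rm alg}(\lambda)=\frac{\{u_{\rm opt}(2\lambda)-1\}^2}{4\lambda}.\tag{2}$$

The optimal risk is asymptotically $p\sigma_\varepsilon^2/(ku_{\rm opt})$. We give a polynomial-time algorithm whose risk approaches $p\sigma_\varepsilon^2/(ku_{\rm alg})$, and we prove that low-degree rules cannot do better. Table 1 compares the constants. The gap is numerically small, about 2.4% at its widest, so the algorithm is also nearly optimal among all groupings.

**Table 1:** Factors $u$ by which the risk $p\sigma_\varepsilon^2/k$ can be divided under Assumption 1. See Theorems 1, 2, 3.

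| Grouping | $u$ | $\lambda=0.1$ | $\lambda=1$ | $\lambda=5$ |
|---|---|---|---|---|
| Independent of the covariates | $1$ | 1 | 1 | 1 |
| Fixed directions (Algorithm 1, $L=1$) | $1+\lambda$ | 1.1 | 2 | 6 |
| Algorithm 1 as $L\to\infty$; limit for low-degree rules | $u_{\rm alg}$ | 1.491 | 3.072 | 7.952 |
| Optimal | $u_{\rm opt}$ | 1.516 | 3.146 | 8.091 |

Our hardness proof belongs to the theory of the overlap gap property [Gamarnik and Sudan, 2017]. Low-degree hardness has been derived from this property in several models; see Gamarnik et al. [2020], Wein [2022] and Huang and Sellke [2025b]. Sellke [2025] obtained the exact low-degree threshold for pure spherical spin glasses. Thresholds given by an incremental construction are usually proved with the branching version of Huang and Sellke [2025a].

The branching arguments known to us require concentrated overlaps or an online algorithm. The closest case is the largest average submatrix problem of Gamarnik and Li [2018], whose threshold for online algorithms was found by Bhamidi et al. [2025]. Proposition 1 below needs neither requirement. Low-degree bounds for clustering, such as those of Carpentier and Verzelen [2026], concern the recovery of planted clusters. Here the data contain no clusters.

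Section 2 treats the optimal grouping, Section 3 the algorithm, and Section 4 the computational lower bound. Section 5 discusses the scope of the results, and Section 6 contains all proofs.

We use the following notation. The matrix $\mathbf Z$ has rows $Z_i^\top$, and $S_B=\sum_{i\in B}Z_i$ for an index set $B$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_1$ the $\ell_1$ norm, and $\|\cdot\|_F$ the Frobenius norm. A matrix is *standard* if its entries are independent $\mathcal N(0,1)$ variables. A *copy of $\mathbf Z$ at lag $\eta$* is $e^{-\eta}\mathbf Z+(1-e^{-2\eta})^{1/2}\mathbf W$, where $\mathbf W$ is a fresh standard matrix. We write $\kappa=(2\log k)^{1/2}$.

**Assumption 1** *The matrix $\mathbf Z$ is standard. The errors are i.i.d., independent of $\mathbf Z$, with mean zero and variance $\sigma_\varepsilon^2$. We have $N=kr$, and as $N\to\infty$,*

$$r\to\infty,\qquad k/p\to\infty,\qquad 2r\log(k)/p\to\lambda\in(0,\infty).$$

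## 2 Risk of the optimal grouping

A grouping $\mathscr J$ is a partition of $\{1,\dots,N\}$ into $k$ sets of size $r$. Let $S_1,\dots,S_k$ be the sums of the $Z_i$ within these sets, and let $\bar Z$ be the overall mean. If $\mathscr J$ does not depend on the errors, then by Section 3.1 of Wang et al. [2023] the conditional mean squared error of the averaged estimator is

$$R(\mathscr J)=\sigma_\varepsilon^2\Big\{\operatorname{tr}(\mathbf M^{-1})+\bar Z^\top\mathbf M^{-1}\bar Z+\frac1N\Big\},\qquad \mathbf M=\frac1r\sum_{j=1}^kS_jS_j^\top-N\bar Z\bar Z^\top.\tag{3}$$

We set $R=\infty$ if $\mathbf M$ is singular. Define the *gain* by $U(\mathscr J)=(Np)^{-1}\sum_j\|S_j\|^2$. Maximizing $U$ is the balanced $k$-means problem, since the within-group sum of squares is $\|\mathbf Z\|_F^2-kpU$. The inequality $\operatorname{tr}(\mathbf M^{-1})\ge p^2/\operatorname{tr}(\mathbf M)$ gives

$$R(\mathscr J)\ge\frac{p\sigma_\varepsilon^2}{k\,U(\mathscr J)}.\tag{4}$$

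**Theorem 1** *Under Assumption 1,*

$$\max_{\mathscr J}U(\mathscr J)=u_{\rm opt}(\lambda)+o_P(1),\qquad \min_{\mathscr J}R(\mathscr J)=(1+o_P(1))\frac{p\sigma_\varepsilon^2}{k\,u_{\rm opt}(\lambda)}.$$

**Remark 1** *The upper bound on $U$ (Lemma 1) is nonasymptotic and allows unequal groups. Hence the optimal cost of unconstrained $k$-means is also $\|\mathbf Z\|_F^2-(u_{\rm opt}+o_P(1))kp$. Moreover, $u_{\rm opt}(\lambda)\to1$ as $\lambda\to0$, and $u_{\rm opt}(\lambda)\sim\lambda$ as $\lambda\to\infty$. The formula thus joins the risk of a random grouping to the risk in Theorem 3 of Wang et al. [2023].*

## 3 An estimator via sequential transport

### 3.1 Methodology

Suppose a partly filled group has a sum of squared length $xrp$. A new observation can choose among $k$ groups, so it can be given a projection of about $\kappa$ on the sum of the group it joins. Adding $tr$ such observations should change $x$ into

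$$F_t(x)=(\sqrt x+\sqrt\lambda\,t)^2+t.$$

The last term is the noise orthogonal to the current sum. If the direction is updated, later observations reinforce this noise as well. This is the incremental principle of Gamarnik and Li [2018]. We apply it to all groups at once, using entropic optimal transport [Cuturi, 2013] to keep the groups balanced and exponential clocks [Buchbinder et al., 2013] to round the solution.

> **Algorithm 1: Sequential transport**
>
> **Input:** covariates $\{Z_i\}_{i=1}^N$, number of groups $k$, number of rounds $L$.
>
> Split the indices into $L$ fixed batches whose sizes differ by at most one. Set $S_j=0$, and draw independent uniform unit vectors $\nu_1,\dots,\nu_k$.
>
> **For** each batch, of size $n$:
> 1. Compute $G_{ij}=Z_i^\top\nu_j$ for $i$ in the batch and $j\le k$.
> 2. Let $\pi$ maximize $\sum_{i,j}\pi_{ij}(G_{ij}-\kappa^{-2}\log\pi_{ij})$ over nonnegative matrices with row sums $1$ and column sums $n/k$.
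> 3. Put $i$ in the group $j(i)=\arg\min_jE_{ij}/\pi_{ij}$, where the $E_{ij}$ are independent standard exponential variables.
> 4. Update the sums $S_j$, and set $\nu_j=S_j/\max\{\|S_j\|,(rp/L)^{1/2}\}$.
>
> Move the excess members of groups larger than $r$ to groups smaller than $r$.
>
> **Return** the grouping.

Step 2 is a strongly concave program. It can be solved in polynomial time with inverse polynomial error, which can be made small enough to change no label with probability tending to one.

To control the smallest eigenvalue of $\mathbf M$, we also use the algorithm *with reserve $\alpha$*. This means that $\lceil\alpha k\rceil$ groups are fixed in advance and the algorithm forms the others.

### 3.2 Asymptotic results

A *grouping rule* is a measurable function of $\mathbf Z$ and an independent random seed. Represent its output by the $N\times N$ projection matrix $\mathbf P$, whose $(i,i')$ entry is $1/r$ if $i$ and $i'$ share a group and $0$ otherwise. Then $\|\mathbf P\|_F^2=k$. The rule has *degree $D$* if

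$$\mathrm E\|\mathbf P-\mathbf F(\mathbf Z)\|_F^2=o(k)$$

for a matrix $\mathbf F$ of polynomials of degree at most $D$, whose coefficients may depend on the seed.

Low degree amounts to stability under noise. Let $\mathbf P_d$ be the Hermite component of $\mathbf P$ of degree $d$. Let $\mathbf P'$ be the output on a copy at lag $\eta$, with the same seed. Then

$$\mathrm E\|\mathbf P-\mathbf P'\|_F^2=2\sum_{d\ge0}(1-e^{-\eta d})\,\mathrm E\|\mathbf P_d\|_F^2.\tag{5}$$

For a rule of degree $D$, this is $o(k)$ whenever $\eta D\to0$. Conversely, if (5) is $o(k)$, the rule has degree $1/\eta$.

**Theorem 2** *Suppose Assumption 1 holds, and fix $L\ge1$ and $\alpha\in(0,1)$. Let $u_L$ be the result of applying $F_{1/L}$ to $0$ a total of $L$ times.*

*(a) Algorithm 1 has gain $U\ge u_L-o_P(1)$. With reserve $\alpha$, its risk satisfies*

$$R\le(1+o_P(1))\frac{p\sigma_\varepsilon^2}{(1-\alpha)k\,u_L}.$$

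*(b) With or without reserve, it has degree $(2\log k)^{2\cdot4^L}$.*

*(c) We have $\lim_{L\to\infty}u_L=u_{\rm alg}(\lambda)<u_{\rm opt}(\lambda)$.*

**Remark 2** *As $\lambda\to0$, we have $u_{\rm opt}-1\sim\sqrt{2\lambda}$ and $u_{\rm alg}-1\sim\frac43\sqrt\lambda$. The constants $\sqrt2$ and $4/3$ are those of the submatrix problem in Gamarnik and Li [2018].*

## 4 Risk bounds for low-degree grouping rules

The next theorem shows that the gap in Theorem 2(c) is shared by all low-degree rules.

**Theorem 3** *Suppose Assumption 1 holds. For every $u>u_{\rm alg}(\lambda)$ there is $\tau=\tau(\lambda,u)>0$ such that every grouping rule of degree $p^\tau$ satisfies, with probability tending to one,*

$$U<u\qquad\text{and}\qquad R>\frac{p\sigma_\varepsilon^2}{ku}.$$

If $\log k=p^{o(1)}$, for example if $N$ is polynomial in $p$, then Algorithm 1 has degree $p^{o(1)}$. In that case $u_{\rm alg}$ is the exact threshold for rules of degree $p^{o(1)}$.

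The main tool makes no reference to regression. Let $\mathscr H$ be a compact convex subset of the unit ball of a Euclidean space with norm $|\cdot|$. Given $\delta\in(0,1/2]$, say that $h_1,\dots,h_J$ form a *star around $c$* if

$$\delta\le|h_j-c|\le2\delta\quad\text{for all }j,\qquad|\langle h_j-c,h_{j'}-c\rangle|\le1/J\quad\text{for }j\ne j'.$$

Let $\mathcal A$ be a randomized algorithm that takes a standard matrix and either returns a point of $\mathscr H$ or fails. Different runs use independent seeds, and any event concerning an output requires that run to succeed. Call $\mathcal A$ *$(\eta,\gamma,\theta)$-stable* if

$$\Pr\{|\mathcal A(\mathbf Z)-\mathcal A(\mathbf Z')|\le\gamma\}\ge3\theta$$

for a copy $\mathbf Z'$ at lag $\eta$. The number $\theta$ may be very small.

**Proposition 1** *Let $\mathcal A$ be $(\eta,\gamma,\theta)$-stable, with $\gamma\le\delta/(4J^2)$ and $0<\theta\le1/(4J^2)$. Let $\mathbf Y_0$ be standard and $n_0\ge1$ an integer. There is a measurable $c=c(\mathbf Y_0)\in\mathscr H$ for which one of the following holds.*

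*(i) For a copy $\mathbf Z$ of $\mathbf Y_0$ at lag $n_0\eta$, we have $\Pr\{|\mathcal A(\mathbf Z)-c|\le\delta\}\ge\theta^{3n_0}$.*

*(ii) There is a deterministic lag $\eta^*$ with the following property. Draw two copies $\mathbf Y,\mathbf Y'$ of $\mathbf Y_0$ at lag $\eta$, and run $\mathcal A$ on $J$ copies of each at lag $\eta^*$. With probability at least $\theta^{10Jn_0}$, each of the two families of outputs forms a star around $c$.*

In case (ii), the average of either family is close to $c$. Averaging $J$ runs is therefore a new stable algorithm, to which the proposition applies again. We show that each such step shortens the output while preserving its advantage over Algorithm 1. This cannot continue indefinitely, and Theorem 3 follows.

## 5 Conclusion

At the critical group size, data averaging has an explicit statistical limit and a strictly smaller explicit limit for low-degree rules. A polynomial-time algorithm approaches the latter.The results have three restrictions. First, they concern isotropic Gaussian covariates and $k/p\to\infty$, although the latter condition is needed only to pass from gain to risk. Second, Theorem 3 is not a lower bound for all polynomial-time algorithms. Third, Algorithm 1 costs more than one full least squares fit, so it is meant for problems in which averaging is imposed. The best gain attainable in time linear in $Np$ remains open.

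## 6 Supplementary Material

### 6.1 Preliminaries

Assumption 1 implies $r=o(p)$, $\log k=o(p)$ and $r\kappa=(\sqrt\lambda+o(1))\sqrt{rp}$. We also use

$$\sum_{T\subset\{1,\dots,N\}}k^{-|T|}=(1+1/k)^N\le e^r.\tag{6}$$

Gaussian concentration, the Slepian and Sudakov–Fernique inequalities, and the usual bounds for extreme singular values are used as in Vershynin [2018]. We need the transport inequality of Talagrand [1996]: a random vector whose law has relative entropy $K$ with respect to the standard normal law can be coupled with a standard normal vector at expected squared distance at most $2K$.

Define

$$\Psi(x)=\int_0^x\frac{dy}{1+2\sqrt{\lambda y}}=\frac{\phi(1+2\sqrt{\lambda x})}{2\lambda}.$$

This function is increasing, concave and 1-Lipschitz, and $\Psi(u_{\rm alg})=1$. Since $\partial_tF_t(x)\le1+2\sqrt{\lambda F_t(x)}$,

$$\Psi(F_t(x))\le\Psi(x)+t.\tag{7}$$

**Lemma 1** *Let $Q$ be the maximum of $\sum_j\|S_{B_j}\|^2/|B_j|$ over families of at most $k$ disjoint nonempty sets. For $u\ge1$,*

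$$\Pr(Q\ge ukp)\le(k+1)^Ne^{-kp\phi(u)/2}.$$

*Under Assumption 1, $Q\le(u_{\rm opt}+o_P(1))kp$ and $\mathrm EQ=O(kp)$. Every such family satisfies*

$$\sum_j\|S_{B_j}\|\le\Big(Q\sum_j|B_j|\Big)^{1/2}.\tag{8}$$

*Proof.* There are at most $(k+1)^N$ families. For each, the sum is chi-squared with at most $kp$ degrees of freedom. Apply Chernoff's bound and a union bound, and note that $N\log(k+1)\sim\lambda kp/2$. Inequality (8) is Cauchy–Schwarz. ∎

Call random group sums *$u$-spherical* if they can be coupled with i.i.d. uniform unit vectors $\omega_j$ so that

$$\frac1k\sum_j\mathrm E\|S_j-\sqrt{urp}\,\omega_j\|=o(\sqrt{rp}).$$

By Jensen's inequality, this implies $U\ge u-o_P(1)$.

**Lemma 2** *If $k_0=\lceil\alpha k\rceil$ groups are fixed in advance and the other $k'=k-k_0$ groups are $u$-spherical, then $R\le(1+o_P(1))p\sigma_\varepsilon^2/(uk')$.*

*Proof.* Let $\boldsymbol\Omega$ have the $k'$ rows $\sqrt p\,\omega_j^\top$. Its singular values are $(1+o_P(1))\sqrt{k'}$, since $k/p\to\infty$.

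Let $\mathbf A$ have rows $S_j^\top/\sqrt{ur}$, replaced by zero when their distance from the corresponding row of $\boldsymbol\Omega$ exceeds $\epsilon_N\sqrt p$. If $\epsilon_N\to0$ slowly enough, then $\|\mathbf A-\boldsymbol\Omega\|_F^2=o_P(kp)$. By Mirsky's inequality, all but $o_P(p)$ singular values of $\mathbf A$ are at least $(1-o_P(1))\sqrt{k'}$.

The fixed groups contribute to $\mathbf M$ a Wishart matrix with smallest eigenvalue $(1+o_P(1))k_0$. Also, $N\|\bar Z\|^2=O_P(p)$. Thus $\mathbf M\succeq u\mathbf A^\top\mathbf A+(k_0/2)\mathbf I$ with probability tending to one, and

$$\operatorname{tr}(\mathbf M^{-1})\le(1+o_P(1))\frac p{uk'}+\frac{o_P(p)}{k_0}.$$

The other two terms in (3) are $o_P(p/k)$. ∎

### 6.2 Proof of Theorem 1

Lemma 1 and (4) give the upper bound on $U$ and the lower bound on $R$. Put $u=u_{\rm opt}(\lambda)$. It suffices to construct a $u$-spherical grouping, since we can then apply Lemma 2 and let $\alpha\to0$.

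We use planting [Achlioptas and Coja-Oghlan, 2008], together with the link between recovery and relative entropy familiar from all-or-nothing phenomena [Niles-Weed and Zadik, 2020].

Let $\mathscr J$ be a uniform labeled grouping, with projection matrix $\mathbf P$. The balanced multinomial coefficient is the largest of at most $2^{N+k}$ coefficients summing to $k^N$. So the entropy of $\mathscr J$ is $H(\mathscr J)=\lambda kp/2+o(kp)$. Given $\mathscr J$, let $\tilde{\mathbf Z}$ have independent $\mathcal N(0,\mathbf I+(u-1)\mathbf P)$ columns. By the chain rule, the relative entropy of $\tilde{\mathbf Z}$ with respect to a standard matrix is

$$kp\phi(u)/2-H(\mathscr J)+H(\mathscr J\mid\tilde{\mathbf Z})=H(\mathscr J\mid\tilde{\mathbf Z})+o(kp).\tag{9}$$

Fix a small $\epsilon>0$. Call a set $A$ of size $r$ *typical* if $\|\tilde S_A\|^2\ge(u-\epsilon)rp$ and

$$\|\tilde S_B\|^2\le\{b+(u-1)b^2+\epsilon\}rp\qquad\text{for all }B\subset A,\quad b=|B|/r.$$

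For a subset of a planted group, $\tilde S_B$ has covariance $\{b+(u-1)b^2\}r\mathbf I$. Since $2^r=e^{o(p)}$, each planted group is typical with probability $1-o(1)$.

We now count typical sets, conditionally on $\mathscr J$. Given $A$, let $B$ be the union of those intersections of $A$ with planted groups that have more than $\epsilon r$ elements. Then $\tilde S_{A\setminus B}$ is independent of $\tilde S_B$ and has covariance $vr\mathbf I$, where $1-b\le v\le1-b+(u-1)\epsilon$. With $t=1-1/u$,

$$\mathrm E\big[e^{t\|\tilde S_A\|^2/(2r)}\mid\tilde S_B\big]=(1-tv)^{-p/2}\exp\Big\{\frac{t\|\tilde S_B\|^2}{2r(1-tv)}\Big\}.$$

Here $1-tv=\{1+(u-1)b\}/u+O(\epsilon)$. Markov's inequality and the convexity of $\phi$ give

$$\log\Pr(A\text{ is typical})\le\frac p2\{\phi(1+(u-1)b)-\phi(u)+O(\epsilon)\}\le-\frac{(1-b)\lambda p}2+O(\epsilon p).$$

There are at most $(k2^r)^{1/\epsilon}=e^{o(p)}$ choices of $B$. For each, (6) leaves at most $e^rk^{(1-b)r}=e^{(1-b)\lambda p/2+o(p)}$ choices of $A\setminus B$. The expected number of typical sets is therefore at most $e^{O(\epsilon p)}$.

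To describe a planted group given $\tilde{\mathbf Z}$, state whether it is typical, and then give its index among the typical sets or among all sets. Its conditional entropy is at most

$$\log2+O(\epsilon p)+o(1)\log\binom Nr=O(\epsilon p).$$

Summing over groups and letting $\epsilon\to0$ shows that (9) is $o(kp)$.

Talagrand's inequality now gives a coupling with $\mathrm E\|\mathbf Z-\tilde{\mathbf Z}\|_F^2=o(kp)$. Use the planted grouping for $\mathbf Z$. Then $\sum_j\mathrm E\|S_j-\tilde S_j\|^2=o(krp)$, and the $\tilde S_j$ are i.i.d. $\mathcal N(0,ur\mathbf I)$. This grouping is $u$-spherical. ∎

### 6.3 Proof of Theorem 2

**Part (a).** Let $x_0=0$ and $x_\ell=F_{1/L}(x_{\ell-1})$. We show by induction that the sums after round $\ell$ are $x_\ell$-spherical.

At the start of the round, $k^{-1}\sum_j\mathrm E\|\nu_j-\omega_j\|=o(1)$. In the first round we take $\omega_j=\nu_j$. In later rounds this follows from the induction hypothesis, because the map in step 4 is $(L/rp)^{1/2}$-Lipschitz. The past, including the $\omega_j$, is independent of the current batch. Put $s=n/k$.

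We first show that

$$\mathrm E\sum_{i,j}\pi_{ij}G_{ij}\ge(1-o(1))n\kappa.\tag{10}$$

Since $\log k=o(p)$, we have $\max_{j\ne j'}|\omega_j^\top\omega_{j'}|=o_P(1)$. So, with probability $1-o(1)$, all but $o(k)$ directions have pairwise squared distances at least $2-o(1)$. Given such a past, Sudakov–Fernique shows that the maximum of $G_{ij}$ over any $\epsilon k$ specified groups has mean at least $(1-o(1))\kappa$.

Assign the first $\lfloor(1-\epsilon)k\lfloor s\rfloor\rfloor$ observations in turn, each to its best group among those that have received fewer than $\lfloor s\rfloor$. At least $\epsilon k$ groups are available each time. Spread the other observations fractionally over the remaining capacity without looking at them, which contributes mean zero.

This feasible plan has expected score at least $(1-\epsilon-o(1))n\kappa$. The entropy term in step 2 lies in $[0,n/2]$. As $\epsilon$ is arbitrary, (10) follows.

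Condition on the past and put $\xi_i=Z_i-\kappa\nu_{j(i)}$. Compare the joint law of the labels and the $\xi_i$ with that of uniform labels and independent standard normal vectors. As $\|\nu_j\|\le1$, the density ratio is at most

$$k^n\exp\Big\{\frac12\sum_i(\|\xi_i\|^2-\|Z_i\|^2)\Big\}\le\exp\Big\{n\kappa^2-\kappa\sum_iG_{i,j(i)}\Big\}.$$

Step 3 selects $j$ with probability $\pi_{ij}$. Hence (10) makes the expected relative entropy $o(n\kappa^2)=o(kp)$. Apply the chain rule and Talagrand's inequality conditionally on the past and the labels. We obtain independent standard normal vectors $\xi_i'$, independent of both, with $\sum_i\mathrm E\|\xi_i-\xi_i'\|^2=o(kp)$.

By Cauchy–Schwarz, replacing $\xi_i$ by $\xi_i'$ changes the group sums by $o(\sqrt{nkp}/k)=o(\sqrt{rp})$ on average. The number of new members of each group has mean $s$ and variance at most $s$. Up to an average error $o(\sqrt{rp})$, the new sums are thus

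$$\sqrt{rp}\,\big\{(\sqrt{x_{\ell-1}}+\sqrt\lambda/L)\,\omega_j+g_j/\sqrt{Lp}\big\},$$

where the $g_j$ are i.i.d. standard normal vectors independent of the $\omega_j$. The vectors in braces are i.i.d. and rotation invariant, and their squared lengths concentrate at $x_\ell$. This completes the induction.

The final balancing moves at most $k\sqrt r=o(N)$ observations in expectation. By (8), the sums remain $u_L$-spherical. Lemma 2 completes (a).

**Part (b).** Run the algorithm with the same seed on $\mathbf Z$ and on a copy $\mathbf Z'$ at lag $\eta$. Let $Nf_\ell$ be the expected number of differing labels after round $\ell$. Apply (8) to $\mathbf Z$, to $\mathbf Z'$ and to the rescaled difference $\mathbf Z-\mathbf Z'$. At the start of round $\ell$, the numbers $d_j=\|\nu_j-\nu_j'\|+\sqrt{2\eta}$ then satisfy

$$\bar d:=k^{-1}\sum_j\mathrm Ed_j\le C(f_{\ell-1}+\eta)^{1/2}.$$

Given the past, $G_{ij}-G_{ij}'$ is centered normal with standard deviation at most $d_j$. The optimality conditions in step 2 and Pinsker's inequality yield

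$$\begin{aligned}\kappa^{-2}\sum_i\|\pi_i-\pi_i'\|_1^2&\le\sum_{i,j}(\pi_{ij}-\pi_{ij}')(G_{ij}-G_{ij}')\\&\le2s\kappa\sum_jd_j+2\sum_{i,j}(|G_{ij}-G_{ij}'|-\kappa d_j)_+.\end{aligned}$$

The last line has mean at most $2n(\kappa+1)\bar d$.

With shared clocks, both runs assign $i$ to $j$ with probability

$$\Big\{\sum_l\max\big(\pi_{il}/\pi_{ij},\,\pi_{il}'/\pi_{ij}'\big)\Big\}^{-1}\ge\frac{\min(\pi_{ij},\pi_{ij}')}{\sum_l\max(\pi_{il},\pi_{il}')}.$$

Summing over $j$ shows that they disagree with probability at most $\|\pi_i-\pi_i'\|_1$. Consequently $f_\ell+\eta\le\kappa^2(f_{\ell-1}+\eta)^{1/4}$ for large $N$.

For $\eta=\kappa^{-4^{L+1}}$, this gives $f_L\le\kappa^{8/3-4}\to0$. Balancing changes $o(N)$ further labels in expectation, and each differing label contributes at most $4/r$ to $\|\mathbf P-\mathbf P'\|_F^2$. Now apply (5). Reserved groups do not depend on $\mathbf Z$.

**Part (c).** By (7), $x_\ell\le u_{\rm alg}$. Since $\Psi'$ is Hölder continuous of order $1/2$, we have $\Psi(x_\ell)-\Psi(x_{\ell-1})=L^{-1}+O(L^{-3/2})$. Hence $u_L\to u_{\rm alg}$.

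For the strict inequality, put $x(t)=\Psi^{-1}(t)$ and $w(t)=(x(t)-t)/(t\sqrt{x(t)})$. From $x'=1+2\sqrt{\lambda x}$ we get

$$\frac d{dt}\phi(x(t)/t)=\lambda-(w(t)-\sqrt\lambda)^2.$$

As $t\to0$, we have $x(t)/t\to1$ and $w(t)\to\frac43\sqrt\lambda$. Integration over $(0,1]$ gives $\phi(u_{\rm alg})<\lambda$. ∎

### 6.4 Proof of Proposition 1

The use of unlikely chains of stable steps follows Gamarnik et al. [2020] and Huang and Sellke [2025b]. The stars will come from an extremal choice of the lag.

A *state* is an input together with a seed. A *step* replaces the input by a copy at lag $\eta$ and draws a fresh seed. Call the step *close* if both runs succeed and their outputs are within $\gamma$.

Repeatedly delete all states from which a close step to an undeleted state has probability less than $\theta$. By reversibility, the deletions remove close steps of total probability at most $2\theta$. After countably many rounds, close steps among the surviving states therefore have probability at least $\theta$. By dominated convergence, such a step also has conditional probability at least $\theta$ from every surviving state. Make $\mathcal A$ fail on deleted states. It suffices to prove the result for this restricted algorithm.

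For a copy $\mathbf Z$ of $\mathbf Y_0$ at lag $n\eta$, define

$$q(n,\varrho)=\mathrm E\max_{c\in\mathscr H}\Pr\{|\mathcal A(\mathbf Z)-c|\le\varrho\mid\mathbf Y_0\}.$$

The conditional probability is upper semicontinuous in $c$, so a measurable maximizer exists. Centers outside $\mathscr H$ do no better, since they can be projected onto $\mathscr H$. The preceding paragraph gives

$$q(1,\delta)\ge\theta,\qquad q(n+1,\varrho+\gamma)\ge\theta q(n,\varrho).$$

If $q(n+1,\delta)\ge\theta^3q(n,\delta)$ for all $1\le n<n_0$, then (i) holds. Otherwise, take the first $n$ at which this fails and put $\mu=\theta^2q(n,\delta)$. Then

$$\mu\ge\theta^{3n},\qquad q(n+2,\delta+2\gamma)\ge\mu,\qquad q(n+1,\delta)<\theta\mu.$$

Let $c(\mathbf Y_0)$ attain $q(n+2,\delta+2\gamma)$, and put $\eta^*=(n+1)\eta$. Let $\mathbf Y$ be a copy of $\mathbf Y_0$ at lag $\eta$, and $\mathbf Z$ a copy of $\mathbf Y$ at lag $\eta^*$. Given $(\mathbf Y_0,\mathbf Y)$, let $A$ be the probability that $|\mathcal A(\mathbf Z)-c|\le\delta+2\gamma$. Let $B$ be the largest conditional probability that $\mathcal A(\mathbf Z)$ lies in a ball of radius $\delta$. We have $\mathrm EA\ge\mu$ and $\mathrm EB<\theta\mu$, so

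$$\mathrm E[A\,\mathbf 1\{B\le2\theta A\}]\ge\mu/2.\tag{11}$$

Fix $(\mathbf Y_0,\mathbf Y)$ with $A>0$ and $B\le2\theta A$. Condition $e=\mathcal A(\mathbf Z)-c$ on $|e|\le\delta+2\gamma$. Every ball of radius $\delta$ now has probability at most $2\theta$.

Put $a=\{(\delta+2\gamma)^2-\delta^2\}^{1/2}\le1/J$. For a unit vector $w$, the inequality $\langle e,w\rangle\ge a$ implies $|e-aw|\le\delta$. Hence

$$\Pr(|e|\le\delta)\le2\theta,\qquad\Pr(|\langle e,w\rangle|\ge a)\le4\theta.$$

Since $\delta+2\gamma\le2\delta\le1$, it follows that $J$ independent conditioned outputs form a star with probability at least $1-2\theta J^2\ge1/2$.

Without the conditioning, this probability is at least $A^J/2$. The two families are independent given $\mathbf Y_0$. By (11) and Jensen's inequality, both form stars with probability at least $\frac14(\mu/2)^{2J}\ge\theta^{10Jn_0}$. ∎

### 6.5 Passing from a star to its center

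From now on, let

$$\mathscr H=\{h\in[0,1]^N:\|h\|_1\le r\},\qquad|h|=\|h\|/\sqrt r,\qquad m(h)=\|h\|_1/r.$$

Elements of $\mathscr H$ are partial groups with fractional membership, and $|h|^2\le m(h)\le1$. Fix $\epsilon\in(0,1)$ and define

$$x(h,\mathbf Z)=\frac{\|\mathbf Z^\top h\|^2}{rp}+m(h)-|h|^2,\qquad V(h,\mathbf Z)=\Psi(x(h,\mathbf Z))-(1+\epsilon)m(h).$$

Thus $V$ measures how far $h$ is ahead of the incremental construction.

In this subsection $C$ denotes constants depending only on $\lambda$. An event is *negligible* if its probability is at most $e^{-c_0p}$ for large $N$, where $c_0>0$ depends only on the fixed parameters.

**Lemma 3** *For a standard $N\times d$ matrix $\mathbf G$,*

$$\mathrm E\sup_{h\in\mathscr H}\big(\|\mathbf G^\top h\|-\sqrt d\,\|h\|-\kappa\|h\|_1\big)\le2r.$$

*Consequently, for fixed $\xi>0$ and outside a negligible event,*

$$\|\mathbf Z^\top h\|/\sqrt{rp}\le|h|+\sqrt\lambda\,m(h)+\xi\qquad\text{for all }h\in\mathscr H.\tag{12}$$

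*Proof.* This is the comparison of Gordon [1985]. For unit vectors $v$, consider the processes $h^\top\mathbf Gv+\|h\|g_0$ and $g^\top h+\|h\|g'^\top v$, where $g_0,g,g'$ are independent and standard normal. Their variances agree, and their covariances differ by $(\|h\|\|h'\|-h^\top h')(1-v^\top v')\ge0$. Slepian's inequality, with Jensen's inequality to remove $g_0$, bounds the expectation by

$$N\,\mathrm E(g_1-\kappa)_++\sqrt r\,\mathrm E(\|g'\|-\sqrt d)_+\le r+\sqrt r.$$

The supremum is $\sqrt r$-Lipschitz in $\mathbf G$, and $r=o(\sqrt{rp})$. Gaussian concentration gives (12). ∎

**Lemma 4** *There is $\delta=\delta(\lambda,\epsilon)\in(0,1/2]$ with the following properties. Let $\mathbf Y$ be standard and $c\in\mathscr H$ random. Put $\mathbf Z^{(j)}=\rho\mathbf Y+\sqrt{1-\rho^2}\,\mathbf W^{(j)}$, where $\rho\in[0,1]$ and the $\mathbf W^{(j)}$ are independent standard matrices, independent of $(\mathbf Y,c)$.*

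*(a) If $\rho\le\delta$, then outside a negligible event, every $h\in\mathscr H$ with $|h-c|\le\delta$ has $V(h,\mathbf Z^{(1)})<\epsilon$.*

*(b) Fix $\zeta>0$ and then a sufficiently large $J$. Outside a negligible event, the following holds. If $h_1,\dots,h_J\in\mathscr H$ form a star around $c$, and $V(h_j,\mathbf Z^{(j)})\ge v\ge\epsilon$ for all $j$, then some $h\in\mathscr H$ satisfies*

$$|h-c|\le\zeta,\qquad|h|\le|c|,\qquad V(h,\mathbf Y)\ge v-\zeta.$$

*The probability bounds are uniform in $\rho$ and in the law of $c$.*

*Proof.* For an index set $T$, a subscript $T$ sets the coordinates of a vector outside $T$ to zero, or selects the rows of a matrix in $T$.

(a) Let $T=\{i:c_i>\delta^2\}$, so that $|T|\le r/\delta^2=o(p)$. Write $a=h_T$ and $b=h-a$. Then $|b|\le2\delta$. By independence, $\|\mathbf W_T^{(1)}\|\le(1+\delta)\sqrt p$ outside a negligible event. Together with (12) for $\mathbf Y$ and $\mathbf W^{(1)}$, this gives

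$$\|\mathbf Z^{(1)\top}h\|/\sqrt{rp}\le|a|+\sqrt\lambda\,m(b)+C\delta.$$

As $|a|^2\le m(a)$, we get $x(h,\mathbf Z^{(1)})\le F_{m(b)}(m(a))+C\delta$. By (7), $V\le C\delta$. Choose $\delta$ so that $C\delta<\epsilon$ and $6\delta\sqrt\lambda\le\epsilon$.

(b) We choose a small $\xi\le\delta^2$ first, and $J$ afterwards.

*Step 1: separate the large coordinates of $c$.* Since $\int_0^1|\{i:c_i>\vartheta\}|\,d\vartheta\le r$, some $\vartheta\in[\xi e^{-1/\xi},\xi]$ makes the set $T=\{i:c_i>\vartheta\}$ satisfy $\vartheta|T|\le\xi r$. This set depends only on $c$. With $t=\max(|T|,r)$,

$$t\le e^{1/\xi}r,\qquad|c-c_T|^2\le\vartheta\le\xi r/t.$$

Write $a_j=(h_j)_T$, $b_j=h_j-a_j$ and $e_j=h_j-c$. A bar denotes the average over $j$. The Gram matrix $(\langle e_j,e_{j'}\rangle)$ has norm at most $2$. Thus $\boldsymbol\Sigma=J^{-1}\sum_j(e_j)_T(e_j)_T^\top$ and $\bar e$ satisfy

$$\operatorname{tr}\boldsymbol\Sigma\le r,\qquad\|\boldsymbol\Sigma\|\le2r/J,\qquad|\bar e|^2\le2/J.\tag{13}$$

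Also $|b_j|\le3\delta$, and for large $J$ we have $\|\bar b\|^2\le3\xi r^2/t$.

*Step 2: three uniform bounds.* Suppose that, for each fixed $T$, we have a $K_T$-Lipschitz function of standard normal variables. It exceeds its mean by $2\kappa\sqrt t\,K_T$ with probability at most $k^{-4t}$. By (6), these probabilities sum to at most $e^rk^{-3r}$, which is negligible. We apply this three times to the sets with $t\le e^{1/\xi}r$.

First, $\|\mathbf Y_T\|\le C_\xi\sqrt p$, where $C_\xi$ depends only on $\lambda$ and $\xi$.

Second, take the supremum of $\|\mathbf Y_T^\top\boldsymbol\Sigma^{1/2}\|_F-(p\operatorname{tr}\boldsymbol\Sigma)^{1/2}$ over positive semidefinite $\boldsymbol\Sigma$ satisfying (13). It is $\sqrt{2r/J}$-Lipschitz. Its mean is at most $\sqrt r\,\mathrm E(\|\mathbf Y_T\|-\sqrt p)_+=o(\sqrt{rp})$. For large $J$, it is therefore at most $\xi\sqrt{rp}$. Writing $\mathbf B=\mathbf Y_T\mathbf Y_T^\top-p\mathbf I$, we obtain

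$$\operatorname{tr}(\mathbf B\boldsymbol\Sigma)\le3\xi rp.\tag{14}$$

Third, let $\boldsymbol\Pi_j$ be the projection onto the row space of $\mathbf Z_T^{(j)}$, and put

$$\Delta_j=(rp)^{-1/2}\big(\|\boldsymbol\Pi_j\mathbf Z^{(j)\top}b_j\|-\kappa\|b_j\|_1\big)_+.$$

Take the supremum of $\bar\Delta$ over $b_1,\dots,b_J\in\mathscr H$ that vanish on $T$ and satisfy $\|\bar b\|^2\le3\xi r^2/t$. Condition on the rows in $T$ of $\mathbf Y$ and of all the $\mathbf W^{(j)}$. Lemma 3 with $d\le|T|$ shows that the supremum has mean $o(1)$.

Suppose the $i$th rows of these matrices change by total Euclidean length $D_i$. Then the $i$th row of each $\mathbf Z^{(j)}$ changes by at most $D_i$, so $\bar\Delta$ changes by at most $(rp)^{-1/2}\sum_i\bar b_iD_i$. The Lipschitz constant is thus at most $\{3\xi r/(tp)\}^{1/2}$, and

$$\bar\Delta\le C\sqrt\xi.\tag{15}$$

*Step 3: remove the coordinates outside $T$.* We suppress the argument $\mathbf Z^{(j)}$, and apply (12) to it. The vector $\mathbf Z^{(j)\top}a_j$ lies in the range of $\boldsymbol\Pi_j$ and has squared length at most $rp\,x(a_j)\le Crp$. Expanding the square in $x(h_j)$ gives

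$$\begin{aligned}x(h_j)&\le x(a_j)+m(b_j)+2\sqrt{\lambda x(a_j)}\,m(b_j)+\{|b_j|+\sqrt\lambda\,m(b_j)\}^2-|b_j|^2+C(\Delta_j+\xi)\\&\le F_{m(b_j)}(x(a_j))+\epsilon\,m(b_j)+C(\Delta_j+\xi).\end{aligned}$$

The second line uses $2\sqrt\lambda\,|b_j|\le6\delta\sqrt\lambda\le\epsilon$. By (7) and (15),

$$J^{-1}\sum_jV(a_j,\mathbf Z^{(j)})\ge v-C\sqrt\xi.\tag{16}$$

*Step 4: average within $T$.* The $\mathbf W^{(j)}$ are independent of $(\mathbf Y,T)$, while $|T|=o(p)$ and $\|\mathbf Y_T\|\le C_\xi\sqrt p$. The singular value bounds for Gaussian matrices therefore give, outside a negligible event,

$$\|\mathbf Z_T^{(j)}\mathbf Z_T^{(j)\top}-p\mathbf I-\rho^2\mathbf B\|\le\xi p\qquad\text{for all }j.$$

Put $h=c_T$. Then

$$J^{-1}\sum_ja_j^\top\mathbf Ba_j=h^\top\mathbf Bh+2\bar e_T^\top\mathbf Bh+\operatorname{tr}(\mathbf B\boldsymbol\Sigma).$$

For large $J$, (13) bounds the middle term by $\xi rp$. It also shows that the average of the $m(a_j)$ is within $\xi$ of $m(h)$. With (14), we obtain

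$$J^{-1}\sum_jx(a_j,\mathbf Z^{(j)})\le x_*+C\xi,\qquad x_*=(1-\rho^2)m(h)+\rho^2x(h,\mathbf Y).$$

Concavity of $\Psi$ and (16) give $\Psi(x_*)-(1+\epsilon)m(h)\ge v-C\sqrt\xi$, which is positive for small $\xi$. Since $\Psi(x_*)\le x_*$, this forces $x_*>m(h)$, and hence $x(h,\mathbf Y)\ge x_*$. Therefore $V(h,\mathbf Y)\ge v-C\sqrt\xi$.

Finally, $|h|\le|c|$ and $|h-c|\le\sqrt\xi$. A sufficiently small $\xi$ completes the proof. ∎

### 6.6 Proof of Theorem 3

Choose $u'\in(u_{\rm alg},u)$ so that $\epsilon=(\Psi(u')-1)/3$ lies in $(0,1)$. Take $\delta$ from Lemma 4, and set

$$\ell_0=\lfloor2/\delta^2\rfloor+1,\qquad\tau=\frac1{3\ell_0},\qquad\eta=p^{-1/(2\ell_0)},\qquad n_0=\lceil\eta^{-1}\log(1/\delta)\rceil.$$

For $0\le\ell\le\ell_0$, define the compact sets

$$\mathscr G_\ell(\mathbf Z)=\{h\in\mathscr H:V(h,\mathbf Z)\ge(2-\ell/\ell_0)\epsilon,\ \ |h|^2\le1-\ell\delta^2/2\}.$$

The set $\mathscr G_{\ell_0}(\mathbf Z)$ is empty. The set $\mathscr G_0(\mathbf Z)$ contains the indicator of every group with $\|S_j\|^2\ge u'rp$.

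Choose constants backwards, starting from $\gamma_{\ell_0}=1$. Given $\gamma_{\ell+1}$, put $\zeta_\ell=\min(\gamma_{\ell+1}/6,\epsilon/\ell_0)$. Take $J_\ell$ large enough for Lemma 4(b) with $\zeta=\zeta_\ell$, and such that $\sqrt{2/J_\ell}\le\min(\zeta_\ell,\delta^2/4)$. Put $\gamma_\ell=\delta/(4J_\ell^2)$.

Suppose that a rule of degree $p^\tau$ has $\Pr(U\ge u)$ bounded away from zero along a subsequence. We construct algorithms $\mathcal A_\ell$ whose outputs lie in $\mathscr G_\ell$ and which are $(2^\ell\eta,\gamma_\ell,\theta_\ell)$-stable, with

$$\log(1/\theta_\ell)=O(n_0^\ell).\tag{17}$$

This is impossible for $\ell=\ell_0$.

*The first algorithm.* Add a uniform index $i$ to the seed, and let $h$ be the indicator of its group. By (12), all groups have $\|S_j\|^2\le Crp$ with probability $1-o(1)$. Thus, when $U\ge u$, a fixed positive fraction of them have $\|S_j\|^2\ge u'rp$. It follows that $\Pr\{h\in\mathscr G_0(\mathbf Z)\}\ge\alpha_0$ for a constant $\alpha_0>0$.

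Let $h'$ be the output on a copy $\mathbf Z'$ at lag $\eta$, with the same seed. By the Hermite expansion and Jensen's inequality over the seed, $h\in\mathscr G_0(\mathbf Z)$ and $h'\in\mathscr G_0(\mathbf Z')$ hold together with probability at least $\alpha_0^2$. Since $\eta p^\tau\to0$, (5) gives

$$\mathrm E|h-h'|^2=k^{-1}\mathrm E\|\mathbf P-\mathbf P'\|_F^2\to0.$$

For some fixed seed, both memberships and $|h-h'|\le\gamma_0$ therefore hold with probability at least $\alpha_0^2/2$. Let $\mathcal A_0$ use this seed and fail when $h\notin\mathscr G_0$. We may take for $\theta_0$ any positive constant below $\alpha_0^2/6$ and all the $1/(4J_\ell^2)$.

*The induction step.* Apply Proposition 1 to $\mathcal A_\ell$, where $\ell<\ell_0$. By (17), the probability in either alternative is at least $e^{-O(\sqrt p)}$, so it dominates every negligible probability. Alternative (i) contradicts Lemma 4(a), since $e^{-n_02^\ell\eta}\le\delta$. Thus (ii) holds, with some lag $\eta^*$.

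Define $\mathcal A_{\ell+1}(\mathbf Y)$ as follows. Run $\mathcal A_\ell$ on $J_\ell$ copies of $\mathbf Y$ at lag $\eta^*$, and average the outputs to obtain $\bar h$. Return a measurably chosen point of $\mathscr G_{\ell+1}(\mathbf Y)$ nearest to $\bar h$. Fail if a run fails or if this set is empty.

Suppose the outputs $h_j$ form a star around $c$. Then $|\bar h-c|\le\sqrt{2/J_\ell}\le\zeta_\ell$, and

$$|c|^2\le J_\ell^{-1}\sum_j|h_j|^2-\delta^2+2\sqrt{2/J_\ell}\le1-(\ell+1)\delta^2/2.$$

Outside a negligible event, Lemma 4(b) gives a point of $\mathscr G_{\ell+1}(\mathbf Y)$ within $\zeta_\ell$ of $c$. Hence $|\mathcal A_{\ell+1}(\mathbf Y)-c|\le3\zeta_\ell$.

The same argument applies to $\mathbf Y'$. The matrices $\mathbf Y$ and $\mathbf Y'$ are at lag $2^{\ell+1}\eta$, and the two runs of $\mathcal A_{\ell+1}$ use independent seeds. By (ii), their outputs are within $6\zeta_\ell\le\gamma_{\ell+1}$ with probability at least $\frac12\theta_\ell^{10J_\ell n_0}$. We may thus take $\theta_{\ell+1}=\frac16\theta_\ell^{10J_\ell n_0}$, which satisfies (17).

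The contradiction at $\ell_0$ proves $\Pr(U\ge u)\to0$. The risk bound follows from (4). ∎

## References

D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *FOCS*, 2008.

S. Agarwal, Y. Makhija, R. Saket, and A. Raghuveer. Aggregating data for optimal learning. In *UAI*, 2025.

S. Bhamidi, D. Gamarnik, and S. Gong. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. Preprint, 2025.

N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *STOC*, 2013.

A. Carpentier and N. Verzelen. The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163, 2026.

M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In *NeurIPS*, 2013.

E. Dobriban and S. Liu. Asymptotics for sketching in least squares regression. In *NeurIPS*, 2019.

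E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

D. Gamarnik and Q. Li. Finding a large submatrix of a Gaussian random matrix. *Annals of Statistics*, 46(6A):2511–2561, 2018.

D. Gamarnik and M. Sudan. Limits of local algorithms over sparse random graphs. *Annals of Probability*, 45(4):2353–2376, 2017.

D. Gamarnik, A. Jagannath, and A. S. Wein. Low-degree hardness of random optimization problems. In *FOCS*, 2020.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289, 1985.

B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *Communications on Pure and Applied Mathematics*, 78(1):60–119, 2025a.

B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. Preprint, 2025b.

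E. M. Mitchell, R. H. Lyles, A. K. Manatunga, N. J. Perkins, and E. F. Schisterman. A highly efficient design strategy for regression with outcome pooling. *Statistics in Medicine*, 33(28):5028–5040, 2014.

J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. In *NeurIPS*, 2020.

M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *Journal of Machine Learning Research*, 17:1–38, 2016.

M. Sellke. Tight low degree hardness for optimizing pure spherical spin glasses. Preprint, 2025.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

R. Wang, Y. Ouyang, P. Yu, and W. Xu. A fast and accurate estimator for large scale linear model via data averaging. In *NeurIPS*, 2023.

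A. S. Wein. Optimal low-degree hardness of maximum independent set. *Mathematical Statistics and Learning*, 4:221–251, 2022.
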